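# The Capacity of Social Awareness in a Single-File Passage: Sharp Growth Rates for Spatiotemporal Tubes with a Common Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

Unequal social awareness can resolve a head-on meeting of two agents in a narrow passage. This paper asks how large a fleet can be if no subteam is ever to deadlock there. We study the centers of socially aware spatiotemporal tubes in a straight single-file passage, with a common deadline, attraction gain and tube size, and we require deadlock-freedom for every tube size. The geometry enters through one number $\lambda>1$. If no agent may yield more than $\rho$ times as much as the agent it meets, scalar social indices serve $\log\rho/\log(1+\lambda)+O_\lambda(1)$ agents. No transitive yielding rule does asymptotically better. A cyclic rule of rock–paper–scissors type serves asymptotically twice as many agents, and this factor of two is optimal among all rules that depend only on the identities of the two agents. Letting the rule also depend on headings removes the limit on fleet size.

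## 1 Introduction

Decentralized collision avoidance requires each pair of agents to divide the work of avoiding one another. Several frameworks make this division unequal, so that urgent agents yield less than cooperative ones. Examples include weighted buffered Voronoi cells [2] and responsibility-weighted barrier functions [3]. Upadhyay, Das and Jagtap [1] bring this idea to spatiotemporal tubes (STTs). In their framework, agent $k$ has a social awareness index $s^{(k)}$ and takes the share $s^{(k)}/(s^{(k)}+s^{(l)})$ of its repulsion from agent $l$.

One benefit reported in [1] concerns a passage that fits a single robot. Two robots using a symmetric baseline get stuck there, whereas two robots with indices $0.1$ and $0.9$ get through. With more agents, however, a yielding robot may have others behind it. The arrival part of [1, Theorem 3.1] does not cover this situation, because its proof takes the repulsive terms to have switched off by the deadline. This leads to our question: *how many agents can a given range of social awareness keep from deadlocking in a passage, and is a scalar index the best way to use that range?*

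Deadlock in doorways and corridors is surveyed in [4]. Grover, Liu and Sycara [5] interpret deadlock under barrier-function control as an equilibrium of forces. Rostomyan, Savla and Ioannou [6] give conditions on a yielding matrix that suffice to exclude deadlock for a centralized controller at a crossing. Cyclic precedence at point conflicts is studied in [7]. To our knowledge, these works do not determine how unequal the yielding must be as the fleet grows.

Our question turns out to be related to Erdős's problem on distinct subset sums. That problem requires an absolute gap between sums [8, 9]. Here a relative gap is required, as in the algorithmic problem of [10]. The absolute-gap bounds give a growth rate of $2$ per agent, while we show that the true rate is $1+\lambda$.

All results concern the passage model of Section 2, which has straight walls, bounded null-space terms and a common deadline. The contributions are the following.

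- We give a necessary and sufficient condition for a pairwise yielding rule to be deadlock-free for all subteams and all tube sizes (Theorem 3.3).
- For scalar indices, we show that the least possible ratio $s_{\max}/s_{\min}$ for $N$ agents is $\Theta_\lambda((1+\lambda)^N)$. It equals $\lambda(1+\lambda)^{N-2}$ when $\lambda^3>\lambda+1$ (Theorem 4.2).
- We construct a cyclic rule that needs only the ratio $(1+\lambda)^{\lfloor N/2\rfloor}$. No identity-based rule has a smaller exponential rate, and no transitive rule has a smaller rate than scalar indices (Theorem 4.4).
- We show that a heading-aware rule needs only the ratio $1+\lambda$, for every $N$ (Proposition 4.6).

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

For integers $a\le b$, let $[a;b]=\{a,\dots,b\}$. We write $w(A)=\sum_{i\in A}w_i$ and $z_+=\max\{z,0\}$. Logarithms are natural. The fleet is $\mathcal A=[1;N]$, with $N\ge2$.

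### 2.2 System Definition

In [1], each agent tracks a moving ball whose center evolves independently of the plant. We therefore study the centers $c^{(k)}=(x^{(k)},y^{(k)})\in\mathbb R\times\mathbb R^{n-1}$. The passage is $\mathcal P=(-\ell,\ell)\times Y$, where $Y$ is the set of lateral positions available to a center. For $t<t_c$, the agents in the passage obey

$$
\dot c^{(k)}=\kappa(t)\big(\eta^{(k)}-c^{(k)}\big)+\sum_{l\ne k}\hat h^{(k,l)}\phi^{(k,l)}\,\psi\big(\|c^{(k)}-c^{(l)}\|\big)\big(c^{(k)}-c^{(l)}\big)-\big(0,\nabla b(y^{(k)})\big)+d^{(k)}(t), \tag{1}
$$

where $\eta^{(k)}$ is the target, $\phi^{(k,l)}$ is the share of agent $k$, and

$$
\kappa(t)=\frac{h_1t_c}{t_c-t},\qquad \psi(z)=\frac{\big(1/z-1/(2r_{\max})\big)_+}{(z-2r_{\min})^3}.
$$

The attraction and the pairwise repulsion are those of [1]. We make two modeling changes. A straight wall with potential $b$ replaces the ball obstacles. A bounded signal $d^{(k)}$ replaces the inter-agent null-space terms, which are bounded when the null-space vectors are normalized. For $n=1$, the set $Y$ is a point and there is no wall term.

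**Assumption 1.**

(a) The deadline $t_c$, the gain $h_1>0$ and the radii $0<r_{\min}<r_{\max}$ are common to all agents, and $\hat h^{(k,l)}=\hat h^{(l,k)}>0$.

(b) The set $Y$ is open and satisfies the single-file condition $\operatorname{diam}(Y)^2+r_{\max}^2\le4r_{\min}^2$. The potential $b\ge0$ has a locally Lipschitz gradient on $Y$ and tends to infinity at $\partial Y$.

(c) Each $d^{(k)}$ is measurable, with $\|d^{(k)}(t)\|\le\bar d$.

**Assumption 2.** The axial coordinate $\xi^{(k)}$ of each target satisfies $R_1\le|\xi^{(k)}|\le R_2$, where $\ell<R_1<R_2$.

The sign of $\xi^{(k)}$ is the *heading* of agent $k$. The numbers $\ell,R_1,R_2$ are fixed throughout, and we define

$$
\lambda=\frac{R_2+\ell}{R_1-\ell}>1. \tag{2}
$$

This is the ratio of the largest to the smallest axial distance from the passage to an admissible target.

### 2.3 Social Interaction Rules

**Definition 2.1.** A *rule* assigns to distinct agents $k,l$ a share $\phi^{(k,l)}\in(0,1)$, with $\phi^{(k,l)}+\phi^{(l,k)}=1$. Its *odds* and *disparity* are

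$$
\omega^{(k,l)}=\frac{\phi^{(l,k)}}{\phi^{(k,l)}},\qquad \rho(\phi)=\max_{k\ne l}\omega^{(k,l)}.
$$

Agent $k$ *outranks* $l$ if $\omega^{(k,l)}>1$. The rule is *transitive* if outranking is a transitive relation. It is an *index rule* if $\phi^{(k,l)}=s^{(k)}/(s^{(k)}+s^{(l)})$ for some indices $s^{(k)}\in(0,1)$.

A bound $\rho(\phi)\le\rho$ says that every agent takes at least the share $1/(1+\rho)$ of each interaction. The social interaction function of [1] is an index rule before the deadline. Index rules are transitive and have disparity $s_{\max}/s_{\min}$. Every other rule can also be realized in [1], by choosing its pairwise repulsion gains asymmetrically.

### 2.4 Problem Formulation

The rule is fixed in advance. Any subteam may then meet in the passage, with any headings.

**Definition 2.2.** A *queue* $(k_1,\dots,k_p\mid k_{p+1},\dots,k_m)$ is a sequence of distinct agents, with $1\le p<m$. They start in $\mathcal P$ in this order from left to right, at mutual distances greater than $2r_{\min}$. The first $p$ head right and the others head left.

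A solution of (1) is a *deadlock* if all $m$ centers remain in $\mathcal P$ throughout $[0,t_c)$. A rule is *deadlock-free* if no queue has a deadlock, for any starts, targets and parameters satisfying Assumptions 1 and 2.

**Problem 2.3.** Determine $\rho_{\rm ind}(N)$, $\rho_{\rm tr}(N)$ and $\rho_{\rm all}(N)$. These are the infima of the disparity over deadlock-free index rules, transitive rules and arbitrary rules on $N$ agents, respectively.

## 3 Characterizing Deadlock in the Passage

We first attach weights to a queue that make its repulsive terms cancel. We then show that comparing the total weights of its two sides decides whether it can deadlock. Within a queue, the subscript $j$ refers to agent $k_j$.

### 3.1 Weights of a Queue

**Definition 3.1.** The *weights* of a queue are the positive numbers determined, up to a common factor, by

$$
w_{j+1}=\omega^{(k_{j+1},k_j)}\,w_j. \tag{3}
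$$

Its *side weights* are $P=\sum_{j\le p}w_j$ and $Q=\sum_{j>p}w_j$. The queue is *balanced* if $1/\lambda<P/Q<\lambda$.

Rescaling masses to symmetrize a nonreciprocal interaction is a known device [11]. It works here for every rule because the interaction graph is a path. For an index rule, we can take $w_j=1/s^{(k_j)}$. For other rules, the weights can depend on the order of the queue.

**Lemma 3.2.** Under Assumption 1, the solution of (1) for a queue exists until $t_c$, or until a center reaches $|x|=\ell$. During this time the order is preserved, all distances exceed $2r_{\min}$, and the axial gaps $g_j=x_{j+1}-x_j$ exceed $r_{\max}$. Moreover,

$$
\dot x_j=\kappa(t)(\xi_j-x_j)+\frac{F_{j-1}-F_j}{w_j}+\delta_j, \tag{4}
$$

where $|\delta_j|\le\bar d$, $F_0=F_m=0$, $F_j\ge0$, and $F_j=0$ whenever $g_j\ge2r_{\max}$.

**Proof.** Suppose that all distances exceed $2r_{\min}$ and all lateral positions lie in $Y$. By Assumption 1(b), any two axial coordinates then differ by more than $r_{\max}$. Hence the order cannot change. Nonconsecutive agents are more than $2r_{\max}$ apart and do not interact.

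By (3), we may define

$$
\mu_j=\hat h^{(k_j,k_{j+1})}w_j\phi^{(k_j,k_{j+1})}=\hat h^{(k_j,k_{j+1})}w_{j+1}\phi^{(k_{j+1},k_j)}.
$$

The axial component of (1) is then (4), with $F_j=\mu_j\psi(\|c_{j+1}-c_j\|)g_j$.

It remains to exclude the singularities. Let $\Psi(z)=\int_z^\infty u\psi(u)\,du$, which tends to infinity as $z\downarrow2r_{\min}$. Put

$$
V=\sum_{j<m}\mu_j\Psi(\|c_{j+1}-c_j\|)+\sum_jw_jb(y_j).
$$

Then $\dot c_j=u_j-w_j^{-1}\nabla_jV$, where $u_j=\kappa(\eta_j-c_j)+d_j$. Therefore

$$
\dot V=\sum_j\Big(\langle\nabla_jV,u_j\rangle-w_j^{-1}\|\nabla_jV\|^2\Big)\le\tfrac14\sum_jw_j\|u_j\|^2 .
$$

While the centers are in $\mathcal P$, the right side is bounded on $[0,t_1]$ for each $t_1<t_c$. So $V$ stays bounded there, and neither a wall nor a distance $2r_{\min}$ is reached. ∎

Multiplying (4) by $w_j$ and summing removes the repulsion. The weighted means $X$, $\bar\xi$ and $\bar\delta$ of $x_j$, $\xi_j$ and $\delta_j$ satisfy

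$$
\dot X=\kappa(t)(\bar\xi-X)+\bar\delta,\qquad|\bar\delta|\le\bar d. \tag{5}
$$

### 3.2 An Exact Criterion

**Theorem 3.3.** Under Assumptions 1 and 2, the following hold for a queue of $m$ agents.

(i) If the queue is not balanced, some center reaches an end of the passage before $t_c$.

(ii) Let $0<\varepsilon\le\min\{\ell/3,\,R_2-R_1\}$, and put

$$
\lambda_\varepsilon=\frac{R_2+\ell-3\varepsilon}{R_1-\ell+3\varepsilon},\qquad \sigma=\max\{5r_{\max},\,2\bar d/h_1\}.
$$

Suppose that $1/\lambda_\varepsilon\le P/Q\le\lambda_\varepsilon$ and $m\sigma\le\varepsilon$. Then there is a nonempty open set of targets, pairwise more than $4r_{\max}$ apart, for which every start satisfying

$$
|x_j(0)|\le\ell-\varepsilon\ \text{ for all }j,\qquad g_j(0)\le\sigma\ \text{ for all }j\ne p
$$

leads to deadlock.

Consequently, a rule is deadlock-free if and only if it has no balanced queue.

**Proof.** By reflecting the passage, we may assume $P\ge Q$.

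(i) Here $P\ge\lambda Q$, so (2) gives

$$
\bar\xi\ge\frac{PR_1-QR_2}{P+Q}\ge\ell .
$$

Suppose that the solution is a deadlock. For $t_1<t<t_c$, equation (5) yields

$$
|X(t)-\bar\xi|\le e^{-\int_{t_1}^t\kappa}\,|X(t_1)-\bar\xi|+\bar d\,(t_c-t_1).
$$

The integral diverges as $t\to t_c$, and $t_1$ is arbitrary. Hence $X(t)\to\bar\xi$.

The first $p$ agents carry at least half of the weight, and each lies more than $r_{\max}$ to the left of $x_m$. Thus $x_m\ge X+r_{\max}/2$. This exceeds $\ell$ for $t$ close to $t_c$, a contradiction.

(ii) *Step 1: choosing the targets.* The function $\beta\mapsto(PR_1-Q\beta)/(P+Q)$ is nonnegative at $R_1$. Since $P/Q\le\lambda_\varepsilon$, it is at most $\ell-3\varepsilon$ at $R_2$. Choose $\beta\in[R_1,R_2]$ at which its value lies in $[0,\ell-3\varepsilon]$.

Take $\xi_1>\dots>\xi_m$ with consecutive differences greater than $4r_{\max}$. Place the first $p$ in $(R_1,R_1+\varepsilon)$ and the others in $(-R_2,-R_1)\cap(-\beta-\varepsilon,-\beta+\varepsilon)$. Both intervals have length at least $\varepsilon\ge5mr_{\max}$, so these choices form a nonempty open set. Each choice satisfies $|\bar\xi|\le\ell-2\varepsilon$.

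*Step 2: bounding the gaps.* If $g_j\ge\sigma$, then $F_j=0$, and (4) gives

$$
\dot g_j=\kappa(\xi_{j+1}-\xi_j-g_j)-\frac{F_{j+1}}{w_{j+1}}-\frac{F_{j-1}}{w_j}+\delta_{j+1}-\delta_j<-h_1\sigma+2\bar d\le0 .
$$

So a gap that is at most $\sigma$ remains at most $\sigma$.

*Step 3: bounding the positions.* We have $\bar d<h_1\varepsilon$. By (5), $|X|$ decreases whenever $|X|\ge\ell-\varepsilon$, so $|X|\le\ell-\varepsilon$ throughout. Once $g_p\le\sigma$, every $x_j$ is within $(m-1)\sigma$ of $X$.

Before that time, $F_p=0$. The weighted means $X_+$ of the first $p$ agents and $X_-$ of the others then satisfy separate equations of the form (5), with mean targets above $\ell$ and below $-\ell$. It follows that

$$
-\ell+\varepsilon\le X_+<X_-\le\ell-\varepsilon .
$$

Every $x_j$ is within $(m-1)\sigma$ of the mean of its own group.

In both phases, $|x_j|\le\ell-\varepsilon+(m-1)\sigma<\ell$. By Lemma 3.2, the solution is a deadlock.

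Finally, $\lambda_\varepsilon\to\lambda$ as $\varepsilon\to0$. Every balanced queue therefore satisfies the hypotheses of (ii) for sufficiently small $\varepsilon$, radii and $\bar d$. Together with (i), this proves the equivalence. ∎

**Remark 3.4.** Suppose that an agent steps out of the file when it reaches an end of the passage. Part (i) applies from any starting time, and a group with a single heading has $|\bar\xi|>\ell$. By induction on the number of agents, a deadlock-free rule then empties the passage before $t_c$. Agents that were pushed out backwards must try again.

## 4 Designing Optimal Social Interaction Rules

By Theorem 3.3, Problem 2.3 asks for the least disparity of a rule with no balanced queue. We treat index rules first. Their lower bound is also the main input for general rules.

### 4.1 Scalar Social Awareness Indices

Call positive numbers $w_1,\dots,w_N$ *$\lambda$-separated* if $w(A)/w(B)\notin(1/\lambda,\lambda)$ for all disjoint nonempty $A,B\subseteq[1;N]$. Any two such sets can be the sides of a queue. Hence an index rule is deadlock-free exactly when the reciprocals of its indices are $\lambda$-separated.

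**Lemma 4.1.** Let $\lambda>1$ and $N\ge2$. If $w_1\le\dots\le w_N$ are $\lambda$-separated, then

$$
\sum_{i=1}^Nw_i\ge(\lambda-1)(1+\lambda)^{N-2}w_1,\qquad \frac{w_N}{w_1}\ge\frac{(\lambda-1)^2}{\lambda}(1+\lambda)^{N-2}. \tag{6}
$$

**Proof.** Fix $j\in[1;N]$ and put $T_j=w([1;j])$. Separation implies that distinct subsets have distinct sums. List the subsets of $[1;j]$ in increasing order of their sums:

$$
\emptyset=A_0,\ A_1,\ \dots,\ A_{2^j-1}=[1;j].
$$

For step $u$, let $U=A_u\setminus A_{u-1}$, $V=A_{u-1}\setminus A_u$ and $i(u)=\max(U\cup V)$. Since $w(U)>w(V)$, separation gives $w(U)\ge\lambda w(V)$. This also holds when $V$ is empty. Moreover, $w(U)\ge w_{i(u)}$, whichever of $U$ and $V$ contains $i(u)$. Thus

$$
w(A_u)-w(A_{u-1})\ge(1-1/\lambda)\,w_{i(u)}. \tag{7}
$$

For each $i\le j$, the intersection $A_u\cap[i;j]$ takes all $2^{j-i+1}$ possible values. It therefore changes at least $2^{j-i+1}-1$ times, and it changes only at steps with $i(u)\ge i$. Setting $w_0=0$, we obtain

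$$
\sum_uw_{i(u)}\ge\sum_{i=1}^j(w_i-w_{i-1})(2^{j-i+1}-1)=\sum_{i=1}^j2^{j-i}w_i .
$$

Write the last sum as $T_j+D_j$, where $D_j=\sum_{i\le j}(2^{j-i}-1)w_i$. Summing (7) gives $T_j\ge(1-1/\lambda)(T_j+D_j)$, that is,

$$
T_j\ge(\lambda-1)D_j .
$$

It follows that $D_{j+1}=2D_j+T_j\ge(1+\lambda)D_j$ for $j<N$. Since $D_2=w_1$, we get $T_N\ge(\lambda-1)(1+\lambda)^{N-2}w_1$.

Finally, separation of singletons gives $w_{i+1}\ge\lambda w_i$. Hence $T_N\le\frac{\lambda}{\lambda-1}w_N$, which proves the second inequality. ∎

**Theorem 4.2.** Under Assumptions 1 and 2, for every $N\ge2$,

$$
\frac{(\lambda-1)^2}{\lambda}(1+\lambda)^{N-2}\le\rho_{\rm ind}(N)\le\lambda(1+\lambda)^{N-2}.
$$

The upper bound is the exact value if $\lambda^3>\lambda+1$, that is, if $\lambda>1.3247\ldots$

**Proof.** The lower bound follows from Lemma 4.1. For the upper bound, take the superincreasing sequence $w_1=1$ and $w_j=\lambda(1+\lambda)^{j-2}$ for $j\ge2$, and set $s^{(j)}=1/(2w_j)$. Then $w_j=\lambda T_{j-1}$. Of any two disjoint nonempty sets, the one containing the largest index outweighs the other by a factor of at least $\lambda$.

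Now let $\lambda^3>\lambda+1$, and let $w_1\le\dots\le w_N$ be any $\lambda$-separated sequence. We show by induction that $w_j\ge\lambda T_{j-1}$. This holds for $j=2$. If it holds for $j-1$, then

$$
\frac{w_j}{T_{j-1}}\ge\frac{\lambda w_{j-1}}{(1+1/\lambda)w_{j-1}}=\frac{\lambda^2}{\lambda+1}>\frac1\lambda .
$$

Separation forces this ratio to be at least $\lambda$. Therefore $T_j\ge(1+\lambda)T_{j-1}$, and $w_N\ge\lambda(1+\lambda)^{N-2}w_1$. ∎

The condition on $\lambda$ is needed. If $\lambda^3\le\lambda+1$, the weights $1,\lambda,\lambda^2$ are $\lambda$-separated and have ratio less than $\lambda(1+\lambda)$.

Shortening the passage helps only slowly. The first inequality in (6) shows that indices of disparity $\rho$ can serve $N$ agents only if $\lambda-1\le N\rho\,2^{2-N}$.

### 4.2 General Rules and the Cyclic Rule

Arrange the agents on a circle. For $k>l$, put $e^{(k,l)}=k-l$ if $k-l\le N/2$, and $e^{(k,l)}=k-l-N$ otherwise. Put $e^{(l,k)}=-e^{(k,l)}$. The *cyclic rule* is

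$$
\phi^{(k,l)}=\frac1{1+(1+\lambda)^{e^{(k,l)}}}. \tag{8}
$$

Each agent outranks about half of the fleet and is outranked by the rest.

To prove that (8) has the optimal rate, we must handle rules whose weights change from one queue to another. The next lemma does this by inserting agents of negligible weight as connectors. They allow a frequently repeated pattern of odds to be assembled into a single queue.

Let $\deg(k)$ be the number of agents that outrank $k$.

**Lemma 4.3.** Let $1<\lambda'<\lambda$, and let $M\ge2$ be an integer such that

$$
L:=\log\Big(\frac{(\lambda'-1)^2}{\lambda'}(1+\lambda')^{M-2}\Big)>0 .
$$

There is a constant $K=K(\lambda,\lambda',M)$ with the following property. If a rule on $N$ agents has no balanced queue of at most $2M$ agents, then every nonempty $S\subseteq\mathcal A$ satisfies

$$
\frac1{|S|}\sum_{k\in S}\deg(k)\le\frac{M-1}{L}\log\rho(\phi)+\frac{KN}{|S|}. \tag{9}
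$$

**Proof.** Write $a(i,k)=\log\omega^{(i,k)}$. By (3), adjacent agents $i,k$ in a queue have weights satisfying $w(i)=e^{a(i,k)}w(k)$. Choose $\theta>0$ and $C>0$ such that

$$
\lambda'e^{2M\theta}(1+e^{-C})\le\lambda. \tag{10}
$$

*Step 1: few pairs have small odds.* Call an ordered pair $(i,k)$ *weak* if $0<a(i,k)\le C$. Divide $(0,C]$ into $\lceil C/\theta\rceil$ intervals of length at most $\theta$. We claim that at most $4N$ pairs have $a(i,k)$ in any one interval.

Suppose otherwise, and color the agents red or blue independently and uniformly. For some coloring, more than $N$ of these pairs have $i$ red and $k$ blue. They form a simple bipartite graph with more edges than vertices. This graph contains a cycle, and hence a path $i,k,i',k'$ with $i,i'$ red.

The queue $(i,k\mid i',k')$ has weights

$$
e^{a(i,k)},\qquad1,\qquad e^{a(i',k)},\qquad e^{a(i',k)-a(i',k')} .
$$

The first and third differ by a factor of at most $e^\theta<\lambda$, and so do the second and fourth. The queue is balanced, a contradiction. Hence there are at most $K_1N$ weak pairs, where $K_1=4\lceil C/\theta\rceil$.

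*Step 2: defining blocks.* For each $k$, list the agents $i$ with $a(i,k)>C$ in a fixed order of nondecreasing $a(i,k)$. A *block* with *base* $k$ is a tuple $(k;i_1,\dots,i_M)$ in which $i_1,\dots,i_M$ are consecutive in this list. Its *span* is $a(i_M,k)-a(i_1,k)$. It is *short* if its span is less than $L$.

The *type* of a short block is the vector $\tau\in[0,L)^M$ given by

$$
\tau_j=\theta\Big\lfloor\frac{a(i_j,k)-a(i_1,k)}{\theta}\Big\rfloor .
$$

There are at most $\lceil L/\theta\rceil^M$ types. We claim that each type occurs at most $M(M+1)^{M+1}N$ times. Suppose that some type $\tau$ occurs more often.

*Step 3: extracting a well-connected family.* We use the random coloring argument of Erdős and Kleitman [12]. Give each agent an independent uniform color in $[0;M]$. Keep a block of type $\tau$ if its base has color $0$ and each $i_j$ has color $j$. For some coloring, more than $MN$ blocks are kept.

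Whenever an agent lies in at least one but at most $M$ of the remaining blocks, delete those blocks. Each agent causes at most one such deletion, so at most $MN$ blocks are deleted. A nonempty family $\mathcal F$ remains, and every agent occurring in it lies in more than $M$ of its blocks.

For an agent of color $j\ge1$, these blocks have distinct bases. Indeed, a block is determined by its base and its $j$-th member.

*Step 4: assembling a balanced queue.* The ratio of the largest to the smallest of $e^{\tau_1},\dots,e^{\tau_M}$ is less than $e^L$. By Lemma 4.1, these numbers are not $\lambda'$-separated. So there are disjoint nonempty $A,B\subseteq[1;M]$ with

$$
\frac1{\lambda'}<\frac{\sum_{j\in A}e^{\tau_j}}{\sum_{j\in B}e^{\tau_j}}<\lambda'. \tag{11}
$$

List the elements of $A$ and then those of $B$ as $j_1,\dots,j_\nu$, where $\nu\le M$. Choose an agent $v_1$ of color $j_1$ that occurs in $\mathcal F$. Given $v_u$ with $u<\nu$, choose a block of $\mathcal F$ that contains $v_u$ and whose base $k_u$ differs from $k_1,\dots,k_{u-1}$. Step 3 guarantees that one exists. Let $v_{u+1}$ be its member of color $j_{u+1}$.

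The agents in the sequence

$$
v_1,\ k_1,\ v_2,\ k_2,\ \dots,\ k_{\nu-1},\ v_\nu
$$

are distinct, because the $v_u$ have distinct nonzero colors and the $k_u$ are distinct agents of color $0$. Make this sequence a queue by cutting it immediately after $k_{|A|}$. It has fewer than $2M$ agents.

Normalize its weights so that $w(v_1)=e^{\tau_{j_1}}$. We have

$$
\log w(v_{u+1})-\log w(v_u)=a(v_{u+1},k_u)-a(v_u,k_u).
$$

The right side is within $\theta$ of $\tau_{j_{u+1}}-\tau_{j_u}$, since the block has type $\tau$. Hence $|\log w(v_u)-\tau_{j_u}|\le M\theta$ for all $u$. Also, $w(k_u)<e^{-C}w(v_u)$, and $k_u$ is on the same side of the cut as $v_u$. Therefore both

$$
\frac{P}{\sum_{j\in A}e^{\tau_j}}\qquad\text{and}\qquad\frac{Q}{\sum_{j\in B}e^{\tau_j}}
$$

lie in $[e^{-M\theta},\,e^{M\theta}(1+e^{-C})]$. By (10) and (11), the queue is balanced.

This contradiction proves the claim of Step 2. There are thus at most $K_2N$ short blocks, where $K_2=M(M+1)^{M+1}\lceil L/\theta\rceil^M$.

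*Step 5: summing the spans.* Fix $k$. Let $\alpha_k$ be the number of weak pairs $(i,k)$, and let $\beta_k$ be the number of short blocks with base $k$. At least $\deg(k)-\alpha_k-\beta_k-M$ blocks with base $k$ have span at least $L$.

The values in the list of $k$ lie in $[0,\log\rho(\phi)]$. Each difference of consecutive values contributes to at most $M-1$ spans. Hence

$$
L\big(\deg(k)-\alpha_k-\beta_k-M\big)\le(M-1)\log\rho(\phi).
$$

Summing over $k\in S$ gives (9), with $K=K_1+K_2+M$. ∎

We can now state the main result.

**Theorem 4.4.** Under Assumptions 1 and 2, the following hold for every fixed $\lambda>1$.

(i) The cyclic rule (8) is deadlock-free and has disparity $(1+\lambda)^{\lfloor N/2\rfloor}$.

(ii) As $N\to\infty$, $\rho_{\rm all}(N)=(1+\lambda)^{(1/2+o(1))N}$.

(iii) As $N\to\infty$, $\rho_{\rm tr}(N)=(1+\lambda)^{(1+o(1))N}$.

(iv) If $\lambda^2>\lambda+1$, then for every $N\ge2$,

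$$
\rho_{\rm all}(N)\ge\sum_{j=1}^{\lfloor N/2\rfloor}\lambda^j,\qquad\rho_{\rm tr}(N)\ge\sum_{j=1}^{N-1}\lambda^j .
$$

**Proof.** (i) Put $q=1+\lambda$. The odds of (8) are $\omega^{(k,l)}=q^{e^{(k,l)}}$. The largest exponent is $\lfloor N/2\rfloor$, which gives the disparity.

We have $e^{(k,l)}\equiv k-l\pmod N$. By (3), the weights of any queue can be written as $w_j=q^{z_j}$, with integers $z_j\equiv k_j\pmod N$. The agents are distinct, so the $z_j$ are distinct. If $z$ is the largest of them, the other weights sum to less than

$$
q^{z-1}+q^{z-2}+\dots=q^z/\lambda .
$$

The side containing the largest weight thus outweighs the other by more than a factor $\lambda$. The claim follows from Theorem 3.3.

(ii) The upper bound follows from (i). In a deadlock-free rule, no two-agent queue is balanced. So in every pair one agent outranks the other, with odds at least $\lambda$, and $\sum_k\deg(k)=\binom N2$. Taking $S=\mathcal A$ in (9) gives

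$$
\liminf_{N\to\infty}\frac{\log\rho_{\rm all}(N)}N\ge\frac L{2(M-1)} .
$$

As $M\to\infty$, the right side tends to $\frac12\log(1+\lambda')$. Now let $\lambda'\uparrow\lambda$.

(iii) The upper bound follows from Theorem 4.2. For a transitive deadlock-free rule, outranking is a total order. Let $S$ consist of its $\lceil\sqrt N\rceil$ lowest agents. Each has $\deg(k)\ge N-\lceil\sqrt N\rceil$, so (9) gives

$$
\log\rho(\phi)\ge\frac L{M-1}\Big(N-\lceil\sqrt N\rceil-K\sqrt N\Big).
$$

Divide by $N$ and take the same limits as in (ii).

(iv) Let $i_1,\dots,i_D$ be the agents that outrank $k$, with odds $\lambda\le u_1\le\dots\le u_D$ over $k$. The queue $(i_j,k\mid i_{j+1})$ satisfies

$$
\frac QP=\frac{u_{j+1}}{u_j+1}\ge\frac\lambda{\lambda+1}>\frac1\lambda .
$$

It is not balanced, so $u_{j+1}\ge\lambda(u_j+1)$. Hence $\rho(\phi)\ge\lambda+\dots+\lambda^D$. Some agent has $D\ge\lfloor N/2\rfloor$. In the transitive case, some agent has $D=N-1$. ∎

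Equivalently, as $\rho\to\infty$, the largest fleet that can be served with disparity at most $\rho$ is

| Class of rules | Largest fleet |
|---|---|
| Index rules | $\log\rho/\log(1+\lambda)+O_\lambda(1)$ |
| Transitive rules | $(1+o(1))\log\rho/\log(1+\lambda)$ |
| All rules of Definition 2.1 | $(2+o(1))\log\rho/\log(1+\lambda)$ |

**Remark 4.5.** The exponential lower bound does not require the tubes to shrink as $N$ grows. Fix $\gamma<\frac12\log(1+\lambda)$. Choose $\lambda'<\lambda''<\lambda$ and $M$ with $L/(2(M-1))>\gamma$, and apply Lemma 4.3 with $\lambda''$ in place of $\lambda$. For large $N$, every rule of disparity at most $e^{\gamma N}$ then has a queue of at most $2M$ agents with $1/\lambda''<P/Q<\lambda''$. By Theorem 3.3(ii), this queue has a deadlock whenever $r_{\max}$ and $\bar d/h_1$ are below a threshold independent of $N$.

### 4.3 A Heading-Aware Rule

The preceding bounds rely on an agent treating a follower and an oncoming agent alike. We now go outside Definition 2.1 and let the shares depend on the situation. For two adjacent agents with the same heading, give odds $1+\lambda$ to the one in front. For two with opposite headings, give odds $1+\lambda$ to the one with the smaller social index, breaking ties by label.

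**Proposition 4.6.** Under Assumptions 1 and 2, these shares admit no deadlock, for any $N$.

**Proof.** The shares are constant during each encounter, so Theorem 3.3(i) applies. Put $q=1+\lambda$, and normalize the weights of the two opposing front agents to $q$ and $1$. Behind the lighter one, the weights are $q^{-1},q^{-2},\dots$. Its side therefore weighs less than $q/(q-1)=q/\lambda$, while the other side weighs at least $q$. The queue is not balanced. ∎

## 5 Case Studies

We illustrate the results analytically for $\ell=1$, $R_1=4$ and $R_2=5$, so that $\lambda=2$.

### 5.1 Adding a Third Agent

Take the indices $0.1$ and $0.9$ from the narrow-passage experiment of [1], and add an agent with index $0.2$. The pairwise odds are $9$, $4.5$ and $2$, so no two of these agents can deadlock.

Now place the new agent behind the one with index $0.9$. The side weights are $P=10$ and $Q=10/9+5$, so $P/Q=18/11$. For $\varepsilon=0.1$ we have $\lambda_\varepsilon=19/11$. By Theorem 3.3(ii), the three agents deadlock for an open set of starts and targets when $\bar d=0$ and $r_{\max}\le1/150$. This radius bound is sufficient and has not been optimized.

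### 5.2 Comparison of Rules

The table lists the disparities for $\lambda=2$.

| Rule | $N=3$ | $N=5$ | $N=7$ | $N=9$ | $N=15$ |
|---|---|---|---|---|---|
| Best index rule (exact) | 6 | 54 | 486 | 4,374 | 3,188,646 |
| Cyclic rule | 3 | 9 | 27 | 81 | 2,187 |
| Lower bound on $\rho_{\rm all}$, Theorem 4.4(iv) | 2 | 6 | 14 | 30 | 254 |
| Heading-aware rule | 3 | 3 | 3 | 3 | 3 |

The simulations in [1] use indices between $0.1$ and $0.99$, which allows a disparity of $9.9$. Within this budget, the largest fleet served by a transitive rule has exactly three agents, since four require disparity at least $14$. The largest fleet served by any rule of Definition 2.1 has exactly five agents, since six require at least $14$. The cyclic rule attains this maximum.

## 6 Conclusion

We determined how much inequality a fixed yielding rule needs to prevent deadlock of STT centers in a straight single-file passage with a common deadline. The required disparity grows exponentially with the fleet, at rate $1+\lambda$ per agent for scalar indices and for transitive rules. Among all identity-based rules the optimal rate is $\sqrt{1+\lambda}$, and a cyclic rule attains it. A heading-aware rule needs only constant disparity.

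The analysis has several limits. It does not cover curved walls, unbounded null-space terms, or unequal attraction gains and deadlines. It guarantees that the passage is cleared, which is only one part of a reach-avoid-stay task. We make no claim about the safety or convergence of the cyclic and heading-aware rules in open space, where the interaction graph need not be a path. Disparity measures pairwise fairness and does not bound the repulsion transmitted along a queue. Finally, it remains open whether $\rho_{\rm all}(N)$ is within a constant factor of $(1+\lambda)^{N/2}$.
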